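# On the scaling of polar codes over non-identical channels: the worst-case behavior of polarized channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hassani and Urbanke showed that, over $N=2^n$ copies of a BMS channel $W$, the error probability of a polar code of fixed rate $R<I(W)$ satisfies $\log(-\log P_e)=\frac n2+\frac{\sqrt n}{2}Q^{-1}(R/I(W))+o(\sqrt n)$. We drop the assumption that the channels are identical. They remain independent, symmetric and known to the code designer, and Arıkan's transform is unchanged. Let $h$ be the binary entropy function and let $0<I(W)<1$. Under successive cancellation decoding, the law persists, with remainder $O(\log n)$, when any $N^{h(1/4)}=N^{0.811\ldots}$ of the copies are replaced by arbitrary BMS channels. This exponent is best possible. With $N^{h(\eta)}$ replacements, where $\frac14\le\eta<\frac12$ is fixed, the worst case is
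$$\frac n2h(2\eta)+\frac{\sqrt n}{2}Q^{-1}\Big(\frac R{I(W)}\Big)\log\frac1{1-2\eta}+O(\log n).$$
Over all sequences of average capacity at least $C$, with $0<R<C<1$ fixed, the worst case is
$$\frac{\tau\sqrt n}{2}\log\frac{e\sqrt n}{\tau}+o(\sqrt n),\qquad \tau=Q^{-1}(R)-Q^{-1}(C).$$
Both worst-case formulas also hold for MAP decoding. We prove the corresponding laws for the nearly useless synthetic channels as well.

## I. Introduction

Polar codes [1] are built by repeatedly combining two binary memoryless symmetric (BMS) channels into a worse one and a better one. The two channels need not be equal. Given BMS channels $V,V'$ and independent uniform bits $U_0,U_1$, send $U_0\oplus U_1$ over $V$ and $U_1$ over $V'$, and call the outputs $Y,Y'$. Then $(V,V')^-$ is the channel $U_0\to(Y,Y')$, and $(V,V')^+$ is the channel $U_1\to(Y,Y',U_0)$.

Let $N=2^n$, and let $\mathbf W=(W_x)_{x\in\{0,1\}^n}$ be a sequence of independent BMS channels. For binary words $u,y$ of total length $n$, define $\mathbf W^u_y$ by $\mathbf W^{\emptyset}_x=W_x$ and
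$$\mathbf W^{u0}_y=(\mathbf W^u_{0y},\mathbf W^u_{1y})^-,\qquad \mathbf W^{u1}_y=(\mathbf W^u_{0y},\mathbf W^u_{1y})^+ .\tag{1}$$
The $N$ channels for which $u$ has length $j$ are the channels at *depth* $j$. Those at depth $n$ are the synthetic channels $\mathbf W^b$, $b\in\{0,1\}^n$. When every $W_x$ equals $W$, the channel $\mathbf W^u_y$ does not depend on $y$, and we write it as $W^u$.

Write $|b|$ for the Hamming weight and $x\le b$ for the coordinatewise order. The encoder behind (1) sends $\bigoplus_{b\ge x}U_b$ over $W_x$. Its matrix is $\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes n}$, whose row $b$ is the indicator of $\{x:x\le b\}$.

We denote capacity by $I(V)$ and the Bhattacharyya parameter by $Z(V)=\sum_y\sqrt{V(y|0)V(y|1)}$. The polar code of rate $R$ for $\mathbf W$ carries information on the $\lceil NR\rceil$ indices with the smallest $Z(\mathbf W^b)$, with ties broken arbitrarily. We study four quantities:

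- $z(\mathbf W,R)$, the $\lceil NR\rceil$-th smallest value of $Z(\mathbf W^b)$;
- $\bar z(\mathbf W,R)$, the $\lceil NR\rceil$-th smallest value of $1-Z(\mathbf W^b)$;
- $P^{\rm SC}(\mathbf W,R)$ and $P^{\rm MAP}(\mathbf W,R)$, the block error probabilities under successive cancellation (SC) and MAP decoding.

Frozen bits are taken to be uniform and known to the receiver. The usual genie argument [1], [3] does not require equal channels, and gives
$$\tfrac14z^2\le P^{\rm SC}\le Nz,\qquad P^{\rm MAP}\le P^{\rm SC}.\tag{2}$$

Logarithms are to base 2, $Q$ is the standard Gaussian tail function, and
$$\lambda(p)=\log(-\log p).$$
For identical channels, Arıkan and Telatar [2] proved $\lambda(z)=n/2+o(n)$. Hassani and Urbanke found the next term. In terms of quantiles, their result reads as follows.

**Theorem 1** ([4])**.** *Let $W_x=W$ for all $x$, with $0<I(W)<1$. For $0<R<I(W)$, each of $\lambda(z)$, $\lambda(P^{\rm SC})$ and $\lambda(P^{\rm MAP})$ equals*
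$$\frac n2+\frac{\sqrt n}2Q^{-1}\Big(\frac R{I(W)}\Big)+o(\sqrt n).$$
*For $0<R<1-I(W)$, the same formula holds for $\lambda(\bar z)$ with $1-I(W)$ in place of $I(W)$.*

The law for $z$ was also obtained by Tanaka and Mori [5], and Hassani, Mori, Tanaka and Urbanke [6] treated larger kernels. Later work lets the rate approach capacity [7]–[9]. All these results start from identical copies of one channel.

Less is known for unequal channels, which arise from puncturing, interference or time variation. Alsan and Telatar [10] showed that Arıkan's construction polarizes non-stationary memoryless channels. Polarization alone does not bound the block error probability. Mahdavifar [11] obtained codes whose length is polynomial in the inverse gap to the average capacity, but he modified the transform by inserting permutations and skipping some operations. Shuval and Tal [12] showed that the exponent $1/2$ survives certain specific puncturing and shortening patterns.

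Here we determine how far Theorem 1 extends to unequal channels in arbitrary positions, and what replaces it beyond that point. To our knowledge, neither the threshold nor the two worst-case laws below were known, even to first order. Section II contains the statements and Section III their proofs. Two lemmas on the first stages of polarization are proved in the Appendix.

## II. Main Results

For $0\le\gamma<1$, let $\mathcal C_n(W,\gamma)$ be the class of sequences of BMS channels with $W_x\ne W$ for at most $N^\gamma$ positions $x$. Neither the positions nor the channels placed there are restricted. Put
$$\gamma^*=h(1/4)=2-\tfrac34\log3=0.8112\ldots$$
All parameters other than $n$ and $\mathbf W$ are fixed, and implied constants may depend on them.

**Theorem 2.** *Let $W$ be a BMS channel with $0<I(W)<1$, and let $0\le\gamma\le\gamma^*$. The following hold uniformly over $\mathbf W\in\mathcal C_n(W,\gamma)$.*

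1. *For $0<R<I(W)$, both $\lambda(z(\mathbf W,R))$ and $\lambda(P^{\rm SC}(\mathbf W,R))$ equal*
$$\frac n2+\frac{\sqrt n}2Q^{-1}\Big(\frac R{I(W)}\Big)+O(\log n).$$
2. *For $0<R<1-I(W)$,*
$$\lambda(\bar z(\mathbf W,R))=\frac n2+\frac{\sqrt n}2Q^{-1}\Big(\frac R{1-I(W)}\Big)+O(\log n).$$
3. *If $\gamma<\gamma^*$, then a fraction at least $I(W)-O(1/n)$ of the indices $b$ satisfy $Z(W^b)\le2^{-n}$ and*
$$\log Z(\mathbf W^b)=\big(1+O(1/n)\big)\log Z(W^b).$$

*Discussion:* Let $Z_n=Z(\mathbf W^b)$ with $b$ uniform. Applying part 1 at the rates $R\pm\epsilon$ gives, for every $f(n)=o(\sqrt n)$,
$$\mathbb P\Big(Z_n\le2^{-2^{\frac n2+\frac{\sqrt n}2Q^{-1}(R/I(W))+f(n)}}\Big)\longrightarrow R .$$
Part 2 gives the corresponding limit near $1$. The main theorem of [4] is thus the case in which no channel is replaced. The tolerated number of replacements is far larger than the weight $N^{1/2+o(1)}$ of a typical row of the encoder.

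The next theorem shows that $\gamma^*$ cannot be increased, and gives the first two terms for every $\gamma<1$.

**Theorem 3.** *Let $W$ be a BMS channel, let $0<R<I(W)<1$, and let $0\le\gamma<1$. Define $\eta\in[\frac14,\frac12)$ by $h(\eta)=\max\{\gamma,\gamma^*\}$. For each $P\in\{z,P^{\rm SC},P^{\rm MAP}\}$,*
$$\inf_{\mathbf W\in\mathcal C_n(W,\gamma)}\lambda\big(P(\mathbf W,R)\big)=\frac n2h(2\eta)+\frac{\sqrt n}2Q^{-1}\Big(\frac R{I(W)}\Big)\log\frac1{1-2\eta}+O(\log n).\tag{3}$$
*The same statement holds for $P=\bar z$ when $I(W)$ is replaced by $1-I(W)$ throughout.*

*Discussion:* The worst-case error exponent $h(2\eta)/2$ equals $1/2$ for $\gamma\le\gamma^*$. Beyond $\gamma^*$ it decreases strictly, and it tends to $0$ as $\gamma\to1$. In that range, (3) is attained by puncturing the positions of smallest Hamming weight.

We now drop the reference channel $W$ altogether. Let $\bar I(\mathbf W)=N^{-1}\sum_xI(W_x)$.

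**Theorem 4.** *Let $0<R<C<1$ and $\tau=Q^{-1}(R)-Q^{-1}(C)$. For each $P\in\{z,P^{\rm SC},P^{\rm MAP}\}$,*
$$\inf_{\mathbf W:\ \bar I(\mathbf W)\ge C}\lambda\big(P(\mathbf W,R)\big)=\frac{\tau\sqrt n}2\log\frac{e\sqrt n}\tau+O(n^{5/12}\log n),\tag{4}$$
*where $\mathbf W$ ranges over sequences of $N$ BMS channels. The same formula holds for $P=\bar z$ when the infimum is taken over $\bar I(\mathbf W)\le1-C$.*

*Discussion:* In particular, Arıkan's unmodified transform with SC decoding achieves every rate below $\liminf\bar I$ on every known sequence of independent BMS channels. The guaranteed value of $\lambda(P^{\rm SC})$ has leading term $\frac\tau4\sqrt n\log n$ instead of $n/2$. For the extremal sequence used in the proof, no other choice of $\lceil NR\rceil$ rows does better than (4), even with MAP decoding.

This slowdown does not require useless channels. Two fixed channels suffice, however close their capacities are.

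**Corollary 5.** *Let $W,W'$ be BMS channels with $I(W')<R<C<I(W)<1$. Over the sequences with entries in $\{W,W'\}$ and $\bar I(\mathbf W)\ge C$, the infimum of $\lambda(P^{\rm SC}(\mathbf W,R))$ is $\Theta(\sqrt n\log n)$.*

Taking $W'$ useless covers the puncturing of a fixed fraction of the positions. In the setting of Corollary 5 we determine the order of growth but not the constant.

## III. Proof of the Main Results

### A. Analyzing an auxiliary recursion

Let $T(V)=\frac12\sum_y|V(y|0)-V(y|1)|$. Every BMS channel satisfies
$$1-Z\le I\le T,\qquad Z^2+T^2\le1.\tag{5}$$
Mark the parameters of $V'$ by a prime and those of $(V,V')^\pm$ by a sign. Then
$$\begin{aligned}
&Z^+=ZZ',&&\max\{Z,Z'\}\le Z^-\le Z+Z'-ZZ',\\
&T^-=TT',&&\max\{T,T'\}\le T^+\le T+T'-TT',\\
&I^++I^-=I+I'.
\end{aligned}\tag{6}$$
These standard facts follow by writing a BMS channel as a mixture of binary symmetric channels; see [13, Ch. 4]. For $L=-\log Z\in[0,\infty]$ they give
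$$L^+=L+L',\qquad \min\{L,L'\}-1\le L^-\le\min\{L,L'\}.\tag{7}$$

*Remark (the other endpoint).* Relations (5) and (6) are symmetric in $V,V'$. They are also unchanged when $(Z,T,I)$ is replaced by $(T,Z,1-I)$ and the signs $\pm$ are exchanged. This substitution exchanges useless and noiseless channels, and maps the erasure channel BEC$(\epsilon)$ to BEC$(1-\epsilon)$.

Our arguments about $z$ use only (5), (6) and these particular channels. After complementing all binary words, they therefore prove the corresponding statements for the $\lceil NR\rceil$-th smallest value $t$ of $T(\mathbf W^b)$. By (5), $t^2/2\le\bar z\le t$, so $\lambda(\bar z)=\lambda(t)+O(1)$ whenever $t\le1/2$. All assertions about $\bar z$ follow in this way, and we do not return to them.

We start with two upper bounds on $L(\mathbf W^b)$. Put $\sigma(b)=\sum_{x\le b}L(W_x)$.

**Lemma 6.**

(a) *For every $b$, $L(\mathbf W^b)\le\sigma(b)$. Any code spanned by a set of rows that includes row $b$ has MAP error probability at least $2^{-2\sigma(b)-2}$.*

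(b) *If $L(W_x)\le K$ for all but $k$ positions $x$, then $L(\mathbf W^b)\le2^{|b|}K$ for all but at most $k$ indices $b$.*

*Proof.* (a) By (7), $L(\mathbf W^{u0}_y)\le L(\mathbf W^u_{0y})$ and $L(\mathbf W^{u1}_y)=L(\mathbf W^u_{0y})+L(\mathbf W^u_{1y})$. Induction gives $L(\mathbf W^u_y)\le\sum_{x\le u}L(W_{xy})$, which at depth $n$ is the first claim.

For the second claim, reveal all input bits except $U_b$ to the decoder. The bit $U_b$ is then repeated over the positions $x\le b$, and the resulting channel has $Z=2^{-\sigma(b)}$. Its error probability is $(1-T)/2\ge Z^2/4$ by (5).

(b) Call $\mathbf W^u_y$ large if $L(\mathbf W^u_y)>2^{|u|}K$. By (7), a pair in (1) with no large member produces no large channel. If the pair has exactly one large member, its minus channel is not large. Hence the number of large channels never increases with the depth. ∎

The central step is a converse to part (a), valid after a rearrangement of the good positions. Its combinatorial content is a form of the footprint bound for evaluation codes [14], and we derive it by the shifting operation of extremal set theory [15].

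**Lemma 7.** *To every $A\subseteq\{0,1\}^n$ one can assign a set $A^*\subseteq\{0,1\}^n$ with $|A^*|=|A|$ and the following property. If $n\le K<\infty$ and $L(W_x)\ge K$ for all $x\in A$, then for every $b$,*
$$L(\mathbf W^b)\ge(K-n)\,\nu_A(b),\qquad\text{where }\ \nu_A(b)=\#\{x\in A^*:x\le b\}.$$

*Proof.* For $f:\{0,1\}^n\to\{0,1,2,\dots\}$, write $f_i(y)=f(iy)$. Define $\Phi f=f$ when $n=0$, and otherwise
$$\Phi f(0v)=\Phi(\min\{f_0,f_1\})(v),\qquad\Phi f(1v)=\Phi(f_0+f_1)(v).$$
Both the minimum and the sum are monotone and superadditive. By induction, $\Phi$ is monotone and $\Phi(f+g)\ge\Phi f+\Phi g$.

Suppose that $L(W_x)\ge Kf(x)$ for all $x$. Then (7) gives
$$L(\mathbf W^0_y)\ge(K-1)\min\{f_0(y),f_1(y)\},\qquad L(\mathbf W^1_y)\ge(K-1)\big(f_0(y)+f_1(y)\big).$$
For the first inequality, note that the minimum is either $0$, in which case there is nothing to prove, or at least $1$. Iterating $n$ times yields $L(\mathbf W^b)\ge(K-n)\Phi f(b)$.

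It remains to define $A^*$ so that $\Phi\mathbf 1_A\ge\nu_A$. For $n=0$, put $A^*=A$. For $n\ge1$, let $A_i=\{y:iy\in A\}$, $E=A_0\cap A_1$ and $F=A_0\cup A_1$, and put
$$A^*=\{0y:y\in E^*\}\cup\{1y:y\in F^*\}.$$
Then $|A^*|=|E|+|F|=|A|$. We have $\min\{\mathbf 1_{A_0},\mathbf 1_{A_1}\}=\mathbf 1_E$ and $\mathbf 1_{A_0}+\mathbf 1_{A_1}=\mathbf 1_E+\mathbf 1_F$. Superadditivity and induction now give
$$\begin{aligned}
\Phi\mathbf 1_A(0v)&=\Phi\mathbf 1_E(v)\ge\nu_E(v)=\nu_A(0v),\\
\Phi\mathbf 1_A(1v)&\ge\Phi\mathbf 1_E(v)+\Phi\mathbf 1_F(v)\ge\nu_E(v)+\nu_F(v)=\nu_A(1v).\qquad∎
\end{aligned}$$

We estimate $\nu_A$ by double counting. Let $A\subseteq\{0,1\}^d$. For $i\le|v|$, let $\theta_i(v)$ be the fraction of the words $y\le v$ of weight $i$ that belong to $A^*$. If $v$ is uniform among the words of a given weight $s\ge i$, then a uniformly chosen such $y$ is uniform among all words of weight $i$. Therefore
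$$\nu_A(v)\ge\theta_i(v)\binom{|v|}i,\qquad \mathbb E\big[\theta_i(v)\,\big|\,|v|=s\big]=\frac{\#\{y\in A^*:|y|=i\}}{\binom di}.\tag{8}$$

From now on, $S_d$ denotes a Binomial$(d,\frac12)$ random variable.

**Lemma 8.** *Let $d\ge1$ and $j+d\le n$. Suppose that a fraction at least $p$ of the channels at depth $j$ have $L\ge d+1$. Let $a,r\ge0$ be integers with $\mathbb P(S_d\ge a)\le p$ and $r\le d_-:=\lfloor d/2-d^{2/3}\rfloor$. Then a fraction at least $\mathbb P(S_d\ge a+r)-2/d$ of the channels at depth $j+d$ have*
$$L\ge\frac1d\binom{d_-}r.$$

*Proof.* Split the channels at depth $j$ into the groups $(\mathbf W^u_{yy'})_{y\in\{0,1\}^d}$, one for each pair $(u,y')$. The next $d$ steps transform each group separately into $(\mathbf W^{uv}_{y'})_{v\in\{0,1\}^d}$. Within a group, let $A$ be the set of $y$ whose channel has $L\ge d+1$. Lemma 7 gives $L(\mathbf W^{uv}_{y'})\ge\nu_A(v)$.

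Let $\alpha_i\in[0,1]$ be the density of $A^*$ among the words of weight $i$, averaged over the groups, and let $\pi_i=\mathbb P(S_d=i)$. Since $|A^*|=|A|$, we have $\sum_i\pi_i\alpha_i\ge p$.

Choose a group and a word $v$ uniformly. Given $|v|=i+r$, the variable $\theta_i(v)\in[0,1]$ has mean $\alpha_i$ by (8). It is therefore at least $1/d$ with probability at least $\alpha_i-1/d$, and in that event $\nu_A(v)\ge\frac1d\binom{|v|}r$. Hoeffding's inequality gives $\mathbb P(|v|<d_-)\le e^{-2d^{1/3}}\le1/d$. The fraction in the lemma is thus at least
$$\sum_{i=0}^d\pi_{i+r}\alpha_i-\frac2d .$$

We may assume $a\le d$, since otherwise the claim is trivial. The ratio $\pi_{i+r}/\pi_i$ is nonincreasing on $0\le i\le d$. The difference $\alpha_i-\mathbf 1_{\{i\ge a\}}$ is nonnegative for $i<a$ and nonpositive for $i\ge a$. As in the Neyman–Pearson lemma,
$$\sum_i\pi_{i+r}\big(\alpha_i-\mathbf 1_{\{i\ge a\}}\big)\ge\frac{\pi_{a+r}}{\pi_a}\sum_i\pi_i\big(\alpha_i-\mathbf 1_{\{i\ge a\}}\big)\ge0 .$$
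Hence $\sum_i\pi_{i+r}\alpha_i\ge\mathbb P(S_d\ge a+r)$. ∎

### B. Proof of Theorems 2 and 3

As in [4] and [6], we split each index into a short prefix, which decides whether the channel is good, and a long suffix. The prefix is controlled by the following lemma. Estimates of this kind are known [4], [7], and a short proof is given in the Appendix.

**Lemma 9.** *For $n\ge2$, let $m=O(\log n)$ be the least integer with $(255/256)^m\le n^{-3}$. For any BMS channel $W$, the sets*
$$\mathcal G=\{u\in\{0,1\}^m:Z(W^u)\le2^{-n^2}\},\qquad\mathcal B=\{u\in\{0,1\}^m:T(W^u)\le2^{-n^2}\}$$
*are disjoint, and their densities are within $1/n$ of $I(W)$ and $1-I(W)$, respectively.*

By (5) and (7),
$$L(W^u)\ge n^2\ \ (u\in\mathcal G),\qquad L(W^u)\le2^{1-n^2}\ \ (u\in\mathcal B),\qquad L(W^u)\le2^mL(W)\ \ (\text{all }u).\tag{9}$$
Here $L(W)<\infty$ because $I(W)<1$.

Take $n$ large, and write $I=I(W)$, $n'=n-m$ and
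$$w=\frac n2+\frac{\sqrt n}2Q^{-1}(R/I).$$
By the Berry–Esseen theorem there are integers $w^\pm=w+O(\log n)$ with
$$\mathbb P(S_{n'}\ge w^-)\ge\frac RI+\frac1{\sqrt n},\qquad\mathbb P(S_{n'}>w^+)\le\frac RI-\frac1{\sqrt n}.\tag{10}$$

Let $\Psi_n$ be the sum of the two main terms in (3). Note that $\Psi_n=w$ when $\gamma\le\gamma^*$. The function $(s,r)\mapsto s\,h(r/s)$ is homogeneous of degree one and smooth near $(\frac12,\eta)$, and its derivative in $s$ is $-\log(1-r/s)$. Stirling's formula and Taylor's theorem therefore give
$$\log\binom sr=\Psi_n+O(\log n)\quad\text{for }s=w+O(\log n),\ \ r=\eta n+O(\log n).\tag{11}$$

Fix $\mathbf W\in\mathcal C_n(W,\gamma)$, and write indices as $b=uv$ with $u\in\{0,1\}^m$ and $v\in\{0,1\}^{n'}$. Let
$$A=\{y\in\{0,1\}^{n'}:W_{xy}=W\text{ for all }x\in\{0,1\}^m\}.$$
The complement of $A$ has at most $N^\gamma$ elements, and $\mathbf W^u_y=W^u$ for $y\in A$. Lemma 7, applied to the sequence $(\mathbf W^u_y)_y$, gives
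$$L(\mathbf W^{uv})\ge\big(L(W^u)-n\big)\,\nu_A(v)\qquad(u\in\mathcal G).\tag{12}$$
Call the index $uv$ *regular* if
$$L(\mathbf W^{uv})\le2^{|v|}L(W^u).\tag{13}$$
By Lemma 6(b), applied for each $u$, the fraction of irregular indices is at most $N^\gamma2^{-n'}=O(1/n)$.

#### 1) Lower bound

We have $h(\eta)\ge\gamma$ and $h'(\eta)>0$. Also $\log\binom{n'}r\ge n'h(r/n')-\log(n'+1)$. Hence, for a sufficiently large constant $c$, the integer $r=\lceil\eta n+c\log n\rceil$ satisfies
$$\binom{n'}r\ge nN^\gamma .$$
Since $\eta<1/2$, we have $r<w^-$.

The complement of $A^*$ has at most $N^\gamma$ elements. By (8), the mean of $1-\theta_r(v)$ over the words of any given weight $s\ge w^-$ is at most $1/n$. By Markov's inequality, all but a fraction $2/n$ of these words have $\theta_r(v)\ge\frac12$, and therefore $\nu_A(v)\ge\frac12\binom{w^-}r$.

By Lemma 9, (10) and (12), the inequality
$$L(\mathbf W^{b})\ge\frac{n^2-n}2\binom{w^-}r$$
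holds for a fraction of the indices that is at least
$$\Big(I-\frac1n\Big)\Big(\frac RI+\frac1{\sqrt n}\Big)\Big(1-\frac2n\Big)>R.$$
It consequently holds for every information index. Using (2) and (11), we obtain, uniformly in $\mathbf W$,
$$\lambda\big(P(\mathbf W,R)\big)\ge\Psi_n-O(\log n),\qquad P\in\{z,P^{\rm SC},P^{\rm MAP}\}.\tag{14}$$

#### 2) Upper bound

We claim that some information index $b=uv$ is regular and has $|v|\le w^+$.

We have just seen that every information index has $L(\mathbf W^b)>1$. By (9) and (13), a regular index with $u\in\mathcal B$ has $L(\mathbf W^b)<1$, so it carries no information. If the claim failed, every information index would be of one of three kinds:

- irregular;
- with $u\notin\mathcal G\cup\mathcal B$;
- with $u\in\mathcal G$ and $|v|>w^+$.

By Lemma 9 and (10), these indices have total density at most
$$O\Big(\frac1n\Big)+\Big(I+\frac1n\Big)\Big(\frac RI-\frac1{\sqrt n}\Big)<R.$$
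This proves the claim.

For such an index, (9) and (13) give $L(\mathbf W^b)\le2^{w^++m}L(W)$. Together with (2), this shows that every $\mathbf W\in\mathcal C_n(W,\gamma)$ satisfies
$$\lambda(z)\le w+O(\log n),\qquad\lambda(P^{\rm SC})\le w+O(\log n).\tag{15}$$

We next exhibit a sequence that attains (14). In each case below, $b$ is the information index supplied by the claim, so that $|b|\le s:=w^++m$.

If $\gamma\le\gamma^*$, take $W_x=W$ for all $x$. Then $\sigma(b)\le2^sL(W)$.

If $\gamma>\gamma^*$, put $a=\lfloor\eta n\rfloor$. Let $W_x$ be useless ($Z=1$) for $|x|<a$, and equal to $W$ otherwise. At most $2^{nh(\eta)}=N^\gamma$ channels are replaced. Since $\eta>1/4$, we have $a>s/2$, and so
$$\sigma(b)\le L(W)\sum_{i\ge a}\binom si\le nL(W)\binom sa.$$

In both cases $\log\sigma(b)\le\Psi_n+O(\log n)$, by (11) in the second. Lemma 6(a) and (2) show that the chosen sequence satisfies
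$$\lambda\big(P(\mathbf W,R)\big)\le\Psi_n+O(\log n),\qquad P\in\{z,P^{\rm SC},P^{\rm MAP}\}.\tag{16}$$

#### 3) Combining the bounds

Inequalities (14) and (16) prove Theorem 3. When $\gamma\le\gamma^*$ we have $\Psi_n=w$, so (14) and (15) prove part 1 of Theorem 2.

For part 3, let $\gamma<\gamma^*$. Choose $v\in\{0,1\}^{n'}$ uniformly, and then choose $y\le v$ uniformly. The digits of $y$ are independent Bernoulli$(1/4)$ variables. A given word of weight $i$ has probability $(3/4)^{n'}3^{-i}$, which is at most $2^{-\gamma^*n'}3^{\epsilon n'}$ when $i\ge(\frac14-\epsilon)n'$. Bounding the smaller weights by Hoeffding's inequality, we get
$$\mathbb E\big[1-2^{-|v|}\nu_A(v)\big]=\mathbb P(y\notin A^*)\le e^{-2\epsilon^2n'}+N^\gamma2^{-\gamma^*n'}3^{\epsilon n'}.$$
For a small fixed $\epsilon>0$, the right side decays exponentially in $n$. By Markov's inequality, $\nu_A(v)\ge(1-1/n)2^{|v|}$ for all but a fraction $O(1/n)$ of the words $v$.

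By (9), (12) and (13), a fraction $I-O(1/n)$ of the indices $uv$ therefore have $u\in\mathcal G$ and
$$(1-1/n)^2\,2^{|v|}L(W^u)\le L(\mathbf W^{uv})\le2^{|v|}L(W^u).$$
For the constant sequence, $A$ is the whole cube and every index is regular. So $L(W^{uv})$ obeys the same two bounds whenever $u\in\mathcal G$, and in particular it is at least $n$. Part 3 follows. ∎

### C. Proof of Theorem 4

An arbitrary sequence need not contain blocks of identical channels, so Lemma 9 no longer applies. We use the following substitute, proved in the Appendix.

**Lemma 10.** *Let $K\ge1$, and let $J$ be an integer with $1\le J\le n$. For every sequence $\mathbf W$ there is a depth $j<J$ at which a fraction at least $\bar I(\mathbf W)-9K^{1/2}J^{-1/4}$ of the channels have $L\ge K$.*

Let $\Xi_n=\frac{\tau\sqrt n}2\log\frac{e\sqrt n}\tau$. When $s=\Theta(n)$ and $r=\Theta(\sqrt n)$, Stirling's formula gives $\log\binom sr=r\log(es/r)+O(\log n)$. Hence
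$$\log\binom sr=\Xi_n+O(n^{5/12}\log n)\quad\text{for }s=\frac n2+O(n^{2/3}),\ \ r=\frac{\tau\sqrt n}2+O(n^{5/12}).\tag{17}$$

#### 1) Lower bound

Let $\bar I(\mathbf W)\ge C$ and let $n$ be large. We proceed in three stages. All estimates are uniform in $\mathbf W$.

First, put $d_1=\lceil n^{1/6}\rceil$, and apply Lemma 10 with $K=d_1+1$ and $J=\lceil n^{2/3}\rceil$. At some depth $j<J$, a fraction at least
$$p_1=C-9K^{1/2}J^{-1/4}=C-O(n^{-1/12})$$
of the channels have $L\ge d_1+1$.

Second, apply Lemma 8 with $d=d_1$, $r=8$, and the least $a$ for which $\mathbb P(S_{d_1}\ge a)\le p_1$. Each value of $S_{d_1}$ has probability at most $d_1^{-1/2}$, so $\mathbb P(S_{d_1}\ge a+8)\ge p_1-9d_1^{-1/2}$. The resulting lower bound on $L$ has order $d_1^7$, and so exceeds $n+1$. Thus at depth $j+d_1$, a fraction at least
$$p_2=p_1-9d_1^{-1/2}-2/d_1=C-O(n^{-1/12})$$
of the channels have $L\ge n+1$.

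Third, apply Lemma 8 to the remaining $d=n-j-d_1=n-O(n^{2/3})$ steps. Let $a$ be the least integer with $\mathbb P(S_d\ge a)\le p_2$. Let $r$ be the largest integer with $\mathbb P(S_d\ge a+r)\ge R+2/d$. By the Berry–Esseen theorem,
$$r=\frac{\sqrt d}2\big(Q^{-1}(R)-Q^{-1}(p_2)\big)+O(1)=\frac{\tau\sqrt n}2+O(n^{5/12}).$$
In particular $0\le r\le d_-$. Hence at least $NR$ synthetic channels have $L\ge\frac1d\binom{d_-}r$, and (17) gives
$$\lambda\big(z(\mathbf W,R)\big)\ge\Xi_n-O(n^{5/12}\log n).$$
It follows that $-\log z\ge2n$. By (2), the same lower bound holds for $\lambda(P^{\rm SC})$ and $\lambda(P^{\rm MAP})$.

#### 2) Upper bound

Let $a$ be the largest integer with $(1-1/n)\,\mathbb P(S_n\ge a)\ge C$. Let $W_x$ be useless for $|x|<a$, and equal to BEC$(1/n)$ otherwise. Then $\bar I(\mathbf W)\ge C$.

Let $s$ be the least integer with $\mathbb P(S_n>s)<R$. By the Berry–Esseen theorem,
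$$a=\frac n2+\frac{\sqrt n}2Q^{-1}(C)+O(1),\qquad s=\frac n2+\frac{\sqrt n}2Q^{-1}(R)+O(1),$$
so $r:=s-a=\tau\sqrt n/2+O(1)$. Every set of $\lceil NR\rceil$ indices contains some $b$ with $|b|\le s$. For this index,
$$\sigma(b)\le(\log n)\sum_{i\ge a}\binom si\le(r+1)(\log n)\binom sr.$$
By (17), $\sigma(b)\le2^{\Xi_n+O(n^{5/12}\log n)}$. Lemma 6(a) and (2) give the upper bound in (4) for all three choices of $P$. The MAP bound applies to every choice of $\lceil NR\rceil$ rows. ∎

### D. Proof of Corollary 5

The lower bound follows from Theorem 4. For the upper bound, take $m$ from Lemma 9, put $n'=n-m$, and let $\mathcal B'$ be the set $\mathcal B$ of that lemma for the channel $W'$. Fix a large constant $c$. For $x\in\{0,1\}^m$ and $y\in\{0,1\}^{n'}$, put $W_{xy}=W'$ if $|y|<n'/2-c\sqrt n$, and $W_{xy}=W$ otherwise.

By Chebyshev's inequality, $W'$ occupies a fraction at most $1/(4c^2)$ of the positions. So $\bar I(\mathbf W)\ge C$ if $c$ is large enough.

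The indices $uv$ with $u\in\mathcal B'$ and $|v|\le n'/2+c\sqrt n$ have density at least
$$\Big(1-I(W')-\frac1n\Big)\Big(1-\frac1{4c^2}\Big).$$
This exceeds $1-R$ for large $c$ and $n$, so one of them is an information index.

For this index, at most $(n+1)^{2c\sqrt n}$ words $y\le v$ have $|y|\ge n'/2-c\sqrt n$. Apply Lemma 6(a) to $(\mathbf W^u_y)_y$, and use (9) for both $W$ and $W'$:
$$L(\mathbf W^{uv})\le2^n\,2^{1-n^2}+(n+1)^{2c\sqrt n}\,2^mL(W).$$
By (2), $\lambda(P^{\rm SC})=O(\sqrt n\log n)$. ∎

## IV. Appendix

### A. Proof of Lemma 9

Put $\Lambda(V)=-\log\min\{Z(V),T(V)\}$. By (5), $\Lambda\ge1/2$. By (6), one of the channels $(V,V)^\pm$ has $\Lambda\ge2\Lambda(V)$, and the other has $\Lambda\ge\Lambda(V)-1$. Define
$$g(x)=\begin{cases}1-x^2/64,&1/2\le x\le4,\\ 3/x,&4\le x\le\infty.\end{cases}$$
This function is decreasing, and $g(x)\le\min\{1,3/x\}$. We consider three ranges of $x$.

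- For $x\ge4$, we have $\frac12\big(g(2x)+g(x-1)\big)\le\frac12\big(\frac12+\frac43\big)g(x)=\frac{11}{12}g(x)$.
- For $2\le x\le4$, the difference $g(x)-\frac12(g(2x)+1)=\frac12-\frac3{4x}-\frac{x^2}{64}$ is concave and equals $\frac1{16}$ at both endpoints. It is therefore at least $\frac1{16}$.
- For $\frac12\le x\le2$, we have $g(x)-\frac12(g(2x)+1)=x^2/64\ge\frac1{256}$.

So each step multiplies the mean of $g(\Lambda)$ by at most $255/256$. For uniform $u\in\{0,1\}^m$ this gives $\mathbb E\,g(\Lambda(W^u))\le n^{-3}$. By Markov's inequality,
$$\mathbb P(u\notin\mathcal G\cup\mathcal B)=\mathbb P\big(\Lambda(W^u)<n^2\big)\le\frac{n^{-3}}{g(n^2)}=\frac1{3n}.$$
By (5), $I(W^u)\ge1-2^{-n^2}$ on $\mathcal G$ and $I(W^u)\le2^{-n^2}$ on $\mathcal B$. In particular the two sets are disjoint. Since $\mathbb E\,I(W^u)=I(W)$, their densities differ from $I(W)$ and $1-I(W)$ by at most $\frac1{3n}+2^{-n^2}\le\frac1n$. ∎

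### B. Proof of Lemma 10

As in the elementary proof of polarization in [10], we use the growth of a bounded second moment. We apply it to averages of the function
$$\psi(Z)=\frac1{3-\log Z}=\frac1{L+3},\qquad\psi(0)=0.$$
This function is increasing on $[0,1]$. It is also concave: its derivative is proportional to $1/\big(Z(3\ln2-\ln Z)^2\big)$, and this denominator is increasing because $3\ln2>2$. By (6),
$$\psi(Z^+)+\psi(Z^-)\le\psi(ZZ')+\psi(Z+Z'-ZZ')\le\psi(Z)+\psi(Z').\tag{18}$$

Let
$$q(L)=\frac1{L+3}-\frac1{2L+3}=\frac L{(L+3)(2L+3)},\qquad q(\infty)=0.$$
Order the two channels so that $L\le L'$. By (7),
$$\psi(Z^-)-\psi(Z^+)\ge\frac1{L+3}-\frac1{L+L'+3}\ge\max\{q(L),q(L')\}.\tag{19}$$
The last step holds because the middle expression is nondecreasing in $L'$ and nonincreasing in $L$.

For a word $u$, let $M_u\in[0,1]$ be the average over $y$ of $1-\psi(Z(\mathbf W^u_y))$, and let $q_u$ be the average over $y$ of $q(L(\mathbf W^u_y))$. By (18) and (19),
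$$\tfrac12(M_{u0}+M_{u1})\ge M_u,\qquad M_{u1}-M_{u0}\ge q_u.$$
Consequently
$$\tfrac12\big(M_{u0}^2+M_{u1}^2\big)\ge M_u^2+\tfrac14q_u^2.$$
Let $\bar q_j$ be the average of $q(L)$ over all channels at depth $j$. Average the last inequality over $u$, apply Jensen's inequality, and sum over the depths. This gives $\sum_{j<J}\bar q_j^{\,2}\le4$. Hence $\bar q_j\le2/\sqrt J$ for some $j<J$.

Now consider a channel with $L<K$. By (5), $I^2\le1-2^{-2L}\le\min\{1,2L\}$. We have $q(L)\ge L/20$ for $L\le1$, and $q(L)\ge1/(20L)$ for $1\le L<K$. In both cases $I^2\le40Kq(L)$.

By (6), the average capacity at depth $j$ equals $\bar I(\mathbf W)$. If $p$ is the fraction of channels at that depth with $L\ge K$, the Cauchy–Schwarz inequality gives
$$\bar I(\mathbf W)\le p+\sqrt{40K\bar q_j}\le p+9K^{1/2}J^{-1/4}.\qquad∎$$
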